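# A short proof of the existence of weak solutions for generalized vector quasivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of Long and Huang concerns a vector quasivariational inequality on a compact convex set, with cone-convex data satisfying a closedness condition. Its constraint mapping has nonempty convex values, a closed graph and open fibres. We observe that such a mapping is constant, after which one application of Brouwer's theorem gives a weak solution, in which the operator may depend on the test point. This is the conclusion that the original argument establishes. The printed conclusion asks for one operator serving all test points, and we show that it is false. We recover it for single-valued operator mappings, and for scalar problems with compact convex sets of operators.

*MSC:* primary 49J40; secondary 47H04, 47H10.

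*Keywords:* generalized vector quasivariational inequality, weak solution, strong solution, Brouwer fixed point theorem, set-valued mapping.

## 1. Introduction

Vector variational inequalities go back to Giannessi [1980]. Existence theorems for set-valued operators were given by Konnov and Yao [1997], among others, and for moving constraint sets by Khanh and Luu [2004]. Long and Huang [2008, Theorem 3.1] stated a theorem in Hausdorff topological vector spaces designed to unify a number of such results.

Their proof follows a standard method. One forms the fixed point set of the constraint mapping $K$, defines an auxiliary mapping by different formulas on and off that set, computes its fibres, and applies the KKM theorem of Fan [1961]. The shortest variant known to us applies the fixed point theorem of Browder [1968] to the same auxiliary mapping. For related results, see [Hai and Khanh 2007] and, in finite dimensions, [Castellani et al. 2018; Cotrina et al. 2019].

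We show that this construction is unnecessary. The hypotheses make every fibre of $K$ both open and closed, so $K$ is constant. What remains follows from Brouwer's theorem on a simplex, with no auxiliary set-valued mapping, no case distinction and no infinite-dimensional intersection or fixed point theorem.

The simplification lies in the first observation. We know of no earlier use of it for this theorem, although it is elementary and may have been noticed before. Castellani et al. [2018] apply a connectedness argument to a different set, the fixed point set of $K$. The Brouwer step is classical: it is the argument of Browder [1968], with distance functions serving as the partition of unity (see also [Border 1985]).

The statement itself needs a correction. **As printed, the theorem of Long and Huang is false**, so it cannot be proved in that form. Their argument shows that for every test point $y$ there is a suitable operator $t$, and its last sentence interchanges these two quantifiers. Theorem 3.1 below proves the statement without the interchange, under their hypotheses and the implicit conventions recorded in Section 2. Examples 3.1 and 3.2 refute the printed statement, and Corollaries 3.1 and 3.2 restore it under additional assumptions.

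## 2. Weak and strong solutions for generalized vector quasivariational inequalities

Throughout, $X$ and $Y\ne\{0\}$ are real Hausdorff topological vector spaces, $E\subset X$ is nonempty and convex, and $L(X,Y)$ is the space of continuous linear operators from $X$ to $Y$. For each $x\in E$, $C(x)\neq Y$ is a convex cone in $Y$ with $0\in C(x)$ and nonempty interior. This includes the pointed closed cones of [Long and Huang 2008]. The set $\operatorname{int}C(x)$ is convex, and

$$\operatorname{int}C(x)+C(x)\subset\operatorname{int}C(x),\qquad 0\notin\operatorname{int}C(x).\tag{1}$$

Indeed, the sum is an open subset of $C(x)$, and a cone that is a neighborhood of $0$ is all of $Y$.

We are given mappings $K:E\to2^E$, $T:E\times E\to2^{L(X,Y)}$, $\eta:E\times E\to X$ and $h:E\times E\to Y$, with every $T(x,x)$ nonempty. Write

$$K^{-1}(y)=\{x\in E:y\in K(x)\},\qquad f(x,t,y)=\langle t,\eta(y,x)\rangle+h(y,x).$$

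The generalized vector quasivariational inequality (GVQVI) has two forms.

(I) A *weak solution* is a point $x^*\in K(x^*)$ such that

$$\forall y\in K(x^*)\ \ \exists t\in T(x^*,x^*):\quad f(x^*,t,y)\notin-\operatorname{int}C(x^*).$$

(II) A *strong solution* is a point $x^*\in K(x^*)$ such that

$$\exists t^*\in T(x^*,x^*)\ \ \forall y\in K(x^*):\quad f(x^*,t^*,y)\notin-\operatorname{int}C(x^*).$$

**Remark 2.1.** The distinction is standard; see, for example, [Lin and Chen 2011]. Long and Huang assert the existence of a strong solution, while their argument produces a weak one.

**Remark 2.2.** The conditions $Y\neq\{0\}$ and $T(x,x)\neq\varnothing$ are tacit in [Long and Huang 2008], and no solution can exist without them. Convexity of $E$ is presupposed there by the definition of $C(x)$-convexity on $E$. It cannot simply be omitted: for $E=\{0,1\}$, the mapping $K(x)=\{1-x\}$ has no fixed point.

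## 3. Existence theorems for generalized vector quasivariational inequalities

The main proof uses one definition and one classical result.

**Definition 3.1.** Let $C\subset Y$ be a convex cone containing $0$. A mapping $g:E\to Y$ is *$C$-convex* if

$$g\Big(\sum_{i=1}^n\lambda_iy_i\Big)\in\sum_{i=1}^n\lambda_ig(y_i)-C$$

for every convex combination of points $y_i\in E$.

By induction, it is equivalent to require this for $n=2$. A sum of $C$-convex mappings is $C$-convex, because $C+C\subset C$.

**Lemma 3.1** ([Brouwer 1912]). *Every continuous mapping of the simplex $\Delta=\{\lambda\in\mathbb R^n_+:\sum_i\lambda_i=1\}$ into itself has a fixed point.*

**Theorem 3.1.** *In the setting of Section 2, suppose that:*

(i) *$E$ is compact, and every $K(x)$ is nonempty and convex;*

(ii) *$K$ has a closed graph, and every $K^{-1}(y)$ is open in $E$;*

(iii) *$\eta(x,x)=0$ and $h(x,x)=0$ for all $x\in E$;*

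(iv) *$h(\cdot,x)$ is $C(x)$-convex for all $x\in E$;*

(v) *$\langle t,\eta(\cdot,x)\rangle$ is $C(x)$-convex for all $x\in E$ and $t\in T(x,x)$;*

(vi) *for every $y\in E$, the set*

$$F(y)=\{x\in E:\ f(x,t,y)\notin-\operatorname{int}C(x)\text{ for some }t\in T(x,x)\}$$

*is closed.*

*Then $K$ is constant, and the GVQVI has a weak solution.*

*Proof.* By (ii), each $K^{-1}(y)$ is both open and closed in the connected set $E$, so it is $\varnothing$ or $E$. Hence $K$ has a constant value $D$, which is nonempty, convex and compact by (i) and (ii). The weak solutions are the points of $D$ that lie in $F(y)$ for all $y\in D$.

Suppose there are none. By (vi) and compactness, there are $y_1,\dots,y_n\in D$ with $D\cap F(y_1)\cap\dots\cap F(y_n)=\varnothing$. The sets

$$A_i=\Big\{\lambda\in\Delta:\sum_j\lambda_jy_j\in F(y_i)\Big\}$$

are then closed and have no common point. They are nonempty, since $y_i\in F(y_i)$ by (iii) and (1). Thus $\sum_j\operatorname{dist}(\cdot,A_j)>0$ on $\Delta$, and Lemma 3.1 gives $\lambda\in\Delta$ with

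$$\lambda_i=\frac{\operatorname{dist}(\lambda,A_i)}{\sum_j\operatorname{dist}(\lambda,A_j)},\qquad i=1,\dots,n.$$

Put $x=\sum_i\lambda_iy_i$ and take any $t\in T(x,x)$. If $\lambda_i>0$, then $x\notin F(y_i)$, so $f(x,t,y_i)\in-\operatorname{int}C(x)$. By (iii)–(v) and (1),

$$0=f(x,t,x)\in\sum_{\lambda_i>0}\lambda_if(x,t,y_i)-C(x)\subset-\operatorname{int}C(x),\tag{2}$$

which contradicts (1). $\square$

The next two examples show that "weak" cannot be replaced by "strong". In both, $E$ is the closed Euclidean unit ball of $X$, and

$$K(x)=E,\qquad \eta(y,x)=\tfrac12(y-x),\qquad h=0.$$

Conditions (i)–(v) therefore hold, and $\eta$ takes its values in $E$, as Long and Huang require.

**Example 3.1.** Let $X=Y=\mathbb R$, $C(x)=\mathbb R_+$, and

$$T(x,z)=\begin{cases}\{x/|x|\},&x\ne0,\\ \{-1,1\},&x=0.\end{cases}$$

Then $F(y)=\{x\in E:x(y-x)\ge0\}$, so (vi) holds. No $x\neq0$ is even a weak solution, since $y=0$ gives $f=-|x|/2$. At $x=0$, each $t=\pm1$ fails at $y=-t$, where $f=-1/2$. Hence there is no strong solution, although $T$ is upper semicontinuous with compact values.

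**Example 3.2.** Compact convex values do not suffice either. Let $X=Y=\mathbb R^2$ and $C(x)=\mathbb R^2_+$. Let $e=(1,1)$, let $J$ be the rotation through $\pi/2$, and put

$$T(x,z)=\begin{cases}\{v\mapsto(x\cdot v)\,e\},&x\ne0,\\ \{(1-s)I+sJ:0\le s\le1\},&x=0.\end{cases}$$

The orthogonal vectors $y$ and $Jy$ cannot both lie in $-\operatorname{int}\mathbb R^2_+$, so $0\in F(y)$ for every $y$. Consequently $F(y)=\{x\in E:x\cdot(y-x)\ge0\}$, and (vi) holds.

Every $x\ne0$ fails at $y=0$, where $f=-\frac12|x|^2e$. Each $t\in T(0,0)$ has determinant $(1-s)^2+s^2>0$. For small $\varepsilon>0$, the point $y=-\varepsilon t^{-1}e$ lies in $E$ and gives $f(0,t,y)=-\frac\varepsilon2e$. Again there is no strong solution.

**Remark 3.1.** A result of the strength of Lemma 3.1 is unavoidable, because Theorem 3.1 implies it at once. Given a continuous $g:\Delta\to\Delta$, take $E=K(x)=\Delta$, $Y=\mathbb R$, $C(x)=\mathbb R_+$, $T=\{0\}$, $\eta=0$ and $h(y,x)=(x-g(x))\cdot(y-x)$. Testing a weak solution $x^*$ at $y=g(x^*)$ gives $-|x^*-g(x^*)|^2\ge0$.

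**Remark 3.2.** The constraint mapping $K(x)=[0,(x+1)/2]$ on $[0,1]$ in [Long and Huang 2008, Example 3.1] is not constant. It does not satisfy (ii), since $K^{-1}(1)=\{1\}$ is not open.

The phrase "closed mapping" in that paper must mean closed graph, as in (ii), because closed values would not suffice. To see this, take $E=[0,1]$, $K(0)=\{1\}$ and $K(x)=E$ for $x>0$, with $Y=\mathbb R$, $C(x)=\mathbb R_+$, $T=\{0\}$, $\eta=0$ and $h(y,x)=y-x$. All the other hypotheses hold, but there is no weak solution.

**Remark 3.3.** Long and Huang use the closed graph only to know that $S=\{x\in E:x\in K(x)\}$ is closed. If just this is assumed in place of the closed graph, $K$ need not be constant, but the same Brouwer step still gives a weak solution. Replace $D$ by $E$, and $F(y)$ by their closed set

$$Q(y)=\big(E\setminus K^{-1}(y)\big)\cup\big(S\cap F(y)\big),$$

which contains $y$. Since $K$ has nonempty values, a point common to all the $Q(y)$ is a weak solution. If there is no such point, the Brouwer step gives $x=\sum_i\lambda_iy_i$ with $x\notin Q(y_i)$ whenever $\lambda_i>0$. These $y_i$ lie in the convex set $K(x)$, so $x\in S$. Hence $x\notin F(y_i)$ for these $i$, and (2) again gives a contradiction.

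We finish with two cases in which the printed conclusion holds. The first is immediate from Theorem 3.1.

**Corollary 3.1.** *If (i)–(vi) hold and every $T(x,x)$ is a singleton, then the GVQVI has a strong solution.*

The second uses the familiar combination of scalarization and a minimax theorem (compare [Konnov and Yao 1997]). We need the following case of [Fan 1953, Theorem 2]. Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $B$ be a nonempty convex set. If $g:A\times B\to\mathbb R$ is continuous and concave in its first variable and convex in its second, then

$$\max_{a\in A}\inf_{b\in B}g(a,b)=\inf_{b\in B}\max_{a\in A}g(a,b).\tag{3}$$

**Corollary 3.2.** *Suppose that (i)–(v) hold, and that every $T(x,x)$ is convex and is compact in the topology of pointwise convergence. Suppose also that one of the following holds:*

(a) *there are nonzero continuous linear functionals $\xi_x$ on $Y$, with $\xi_x\geq0$ on $C(x)$ for each $x\in E$, such that for every $y\in E$ the set*

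$$\{x\in E:\xi_x(f(x,t,y))\ge0\text{ for some }t\in T(x,x)\}$$

*is closed;*

(b) *$Y=\mathbb R$ and (vi) holds.*

*Then the GVQVI has a strong solution.*

*Proof.* In case (b), each $C(x)$ is $\mathbb R_+$ or $-\mathbb R_+$, so (a) holds with $\xi_x=\pm\mathrm{id}$. We may therefore assume (a).

The half-spaces $H(x)=\{v\in Y:\xi_x(v)\ge0\}$ contain $C(x)$, so (i)–(vi) hold with $H(x)$ in place of $C(x)$. Theorem 3.1 gives $x^*\in K(x^*)$ such that the function $g(t,y)=\xi_{x^*}(f(x^*,t,y))$ satisfies

$$\max_{t\in T(x^*,x^*)}g(t,y)\ge0\qquad\text{for all }y\in K(x^*).$$

This function is continuous and affine in $t$, and it is convex in $y$ by (iv) and (v). By (3), some $t^*\in T(x^*,x^*)$ has $g(t^*,y)\ge0$ for all $y\in K(x^*)$. Since $\xi_{x^*}<0$ on $-\operatorname{int}C(x^*)$, the point $x^*$ is a strong solution. $\square$

## References

[Border 1985] K. C. Border, *Fixed point theorems with applications to economics and game theory*, Cambridge University Press, 1985.

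[Brouwer 1912] L. E. J. Brouwer, "Über Abbildung von Mannigfaltigkeiten", *Math. Ann.* **71** (1912), 97–115.

[Browder 1968] F. E. Browder, "The fixed point theory of multi-valued mappings in topological vector spaces", *Math. Ann.* **177** (1968), 283–301.

[Castellani et al. 2018] M. Castellani, M. Giuli, and M. Pappalardo, "A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces", *J. Optim. Theory Appl.* **179** (2018), 53–64.

[Cotrina et al. 2019] J. Cotrina, A. Hantoute, and A. Svensson, "Coerciveness condition for quasi-equilibrium problems", preprint, 2019. arXiv:1901.09116.

[Fan 1953] K. Fan, "Minimax theorems", *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.

[Fan 1961] K. Fan, "A generalization of Tychonoff's fixed point theorem", *Math. Ann.* **142** (1961), 305–310.

[Giannessi 1980] F. Giannessi, "Theorems of alternative, quadratic programs and complementarity problems", pp. 151–186 in *Variational inequalities and complementarity problems*, Wiley, Chichester, 1980.

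[Hai and Khanh 2007] N. X. Hai and P. Q. Khanh, "Existence of solutions to general quasiequilibrium problems and applications", *J. Optim. Theory Appl.* **133** (2007), 317–327.

[Khanh and Luu 2004] P. Q. Khanh and L. M. Luu, "On the existence of solutions to vector quasivariational inequalities and quasicomplementarity problems with applications to traffic network equilibria", *J. Optim. Theory Appl.* **123**:3 (2004), 533–548.

[Konnov and Yao 1997] I. V. Konnov and J. C. Yao, "On the generalized vector variational inequality problem", *J. Math. Anal. Appl.* **206**:1 (1997), 42–58.

[Lin and Chen 2011] Y.-C. Lin and H.-J. Chen, "Solving the set equilibrium problems", *Fixed Point Theory Appl.* **2011** (2011), Article ID 945413.

[Long and Huang 2008] X. J. Long and N. J. Huang, "Gap functions and existence of solutions for generalized vector quasivariational inequalities", *Involve* **1**:2 (2008).
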